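\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\def\endpf{$\blacksquare$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Root-$n$ Estimation of Positive Exponential GARCH-It\^o Models under Exogenous L\'evy Jumps and Noise of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
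\maketitle

\begin{abstract}
This paper studies estimation of the exponential realized GARCH-It\^o (ERGI) model of \citet{kim2021} from $n$ days with $m$ noisy prices per day.
The quasi-likelihood theory for this model gives the rate $n^{-1/2}+m^{-1/4}$, and asymptotic normality when $n=o(m^{1/2})$.
We first show that, in the stationary parameter region considered here, the original intraday equations cannot keep the variance positive, and we construct positive processes with the same daily dynamics.
For such processes, we propose a moment estimator that is root-$n$ consistent for all $m$ above a threshold that does not depend on $n$.
We assume equally spaced observations, a known parametric form of the intraday volatility, constant drift and leverage, and exogenous jumps and noise.
The jumps may come from any L\'evy process, and the noise from any stationary, finitely dependent sequence with finite variance.
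The key step is a randomized binary transform of the returns, under which these two unknown laws reduce exactly to one scalar.
If $m\to\infty$, however slowly, the two GARCH slopes are estimated faster than root-$n$, and at interior parameters the limiting covariance matrix is strictly smaller than the quasi-likelihood one whenever the latter is finite.
\end{abstract}

\section{Introduction}\label{SEC-1}

Daily volatility is modeled with time series methods and measured with intraday data.
On the modeling side, the GARCH recursion \citep{engle1982,bollerslev1986} has been extended to take realized volatility as its innovation.
Examples include the realized GARCH model \citep{hansen2012} and its exponential version \citep{hansen2016}.
GARCH-It\^o models \citep{kimwang2016,song2021} place such recursions inside a continuous-time price process.
\citet{kim2021} did this for log-integrated volatility and obtained the exponential realized GARCH-It\^o (ERGI) model.
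With $n$ days and $m$ noisy prices per day, his Theorem 2 states that the quasi-maximum likelihood estimator (QMLE) has the rate $n^{-1/2}+m^{-1/4}$ and is asymptotically normal if $n=o(m^{1/2})$.
The theorem assumes four moments of the integrated volatility and a realized measure with error of order $m^{-1/4}$.

Several studies relax conditions of this kind.
The closest is \citet{song2026}, who treats an exponential network GARCH-It\^o model.
In the presence of noise, feasible and infeasible estimation are shown there to be equivalent if $n=o(m)$, the jumps have finite activity, and the leading measurement error is centered given the volatility path.
For other volatility models, $m$ can be held fixed if the measurement error is modeled.
\citet{bolko2023} derive a moment correction that is exact for continuous, noise-free prices without drift or leverage, and \citet{rossi2018} estimate the parameters of the error distribution jointly with the structural ones.
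However, the laws of the jumps and of the noise are rarely known up to a few parameters.
Moreover, over classes of sufficiently active jumps, no realized measure attains the rate $m^{-1/4}$ uniformly, even without noise \citep{jacodreiss2014}.
It is therefore natural to ask whether the rate condition can be removed while both laws are left unspecified.

In this paper, we show that it can, provided that sampling is equally spaced, the intraday volatility has a known parametric form, the drift and the leverage are constant, and the jumps and the noise are exogenous.
The jumps form an arbitrary L\'evy process, and the noise is stationary and finitely dependent with finite variance.
Our estimator has error $O_p(n^{-1/2})$ along every sequence $m\ge m_0$, where $m_0$ does not depend on $n$.
If $m\to\infty$ at any speed, it is asymptotically normal at interior parameters, and its limiting covariance matrix is strictly smaller than that of the QMLE whenever the latter is finite.
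The only moment required of the integrated volatility is the conditional mean that defines the GARCH intercept.
The intraday equations of \citet{kim2021} have to be repaired first, because they drive the variance below zero with positive probability.
We thus work with a class of positive processes that have exactly his daily integrated volatilities.

The estimator replaces each pre-averaged return by one random bit.
Jumps and noise then have the same effect as flipping the bits independently with a common probability, so the bits follow a parametric model exactly, at finite $m$.
The ingredients have earlier sources.
Pre-averaging is taken from \citet{jacod2009}.
Cosine transforms of returns are used by \citet{todorov2011} and \citet{todorov2012}, and are combined with pre-averaging by \citet{bull2014}.
\citet{jacodtodorov2014} difference adjacent increments to symmetrize jumps.
Random bit flips are the randomized response mechanism of \citet{warner1965}, and matching a statistic with its model-implied mean is the idea behind indirect inference \citep{gourieroux1993}.
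To our knowledge, the exact reduction and the resulting theory, which is uniform in $m$, are new.

Section \ref{SEC-2} defines the positive ERGI models.
Section \ref{SEC-3} presents the estimator and the main result, Theorem \ref{thm-main}.
Section \ref{SEC-4} concludes, and Section \ref{SEC-5} gives the proofs.

\section{Positive exponential realized GARCH-It\^o models}\label{SEC-2}

Let $W$ be a two-sided Brownian motion, let $\FF_t$ be generated by its increments up to time $t$, and put $Z_{i,s}=W_{i-1+s}-W_{i-1}$ for $s\in[0,1]$.
For $\theta=(\omega,\gamma,\beta,\nu)$, define
\begin{gather*}
\varrho_1=\frac{e^\beta-1}{\beta},\quad \varrho_2=\frac{e^\beta-1-\beta}{\beta^2},\quad \varrho_3=\frac{e^\beta-1-\beta-\beta^2/2}{\beta^3},\quad \varrho=\varrho_1+(\gamma-1)\varrho_2,\\
\beta^g=\varrho\beta,\quad \phi=\gamma+\beta^g,\quad a(s)=(1-s)e^{\beta(1-s)},\quad Q_i(s)=\int_0^s a(t)Z_{i,t}^2dt,\quad Q_i=Q_i(1).
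\end{gather*}
We consider the open parameter set
\[
\mathcal O=\{\theta:\ 0<|\gamma|<1,\ |\beta|<1,\ \beta^g\ne0,\ |\phi|<1,\ \nu>0\}.
\]
With $t=i-1+s$, $\bar\sigma_t^2=s^{-1}\int_{i-1}^t\sigma_{t'}^2dt'$, and $\beta^*=(1+\beta\varrho_2)/(\varrho_2-2\varrho_3)$, the equations of \citet{kim2021} are
\begin{equation}\label{eq-kim}
\begin{split}
\sigma_t^2&=\bar\sigma_t^2(1+sb_t),\\
b_t&=b_{i-1}+s\{\omega+(\gamma-1)b_{i-1}\}+\beta\log\bar\sigma_t^2-(1-s)(\beta+\beta^*s)\log\sigma_{i-1}^2+\nu(1-s)Z_{i,s}^2 .
\end{split}
\end{equation}
Let $y_i$ be the log-integrated volatility of day $i$.
At integer times, \eqref{eq-kim} gives the closing identity $\sigma_i^2=e^{y_i}(1+b_i)$ and the recursion
\begin{equation}\label{eq-daily}
y_i=\omega\varrho_2+\varrho b_{i-1}+\nu Q_i,\qquad b_i=\omega+\gamma b_{i-1}+\beta y_i .
\end{equation}
Hence $b_i=\omega\varrho_1+\phi b_{i-1}+\beta\nu Q_i$, and \eqref{eq-daily} has a unique stationary solution.
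Put $\KK(t)=\log\E e^{tQ_1}$.
If $\KK(\nu)<\infty$, then \eqref{eq-daily} yields the exponential GARCH form in Theorem 1 of \citet{kim2021}:
\[
e^{y_i}=e^{H_i}M_i,\qquad M_i=e^{\nu Q_i-\KK(\nu)},\qquad H_i=\omega^g+\gamma H_{i-1}+\beta^gy_{i-1},
\]
where
\begin{equation}\label{eq-omega}
\omega^g=\{(1-\gamma)\varrho_2+\varrho\}\omega+(1-\gamma)\KK(\nu).
\end{equation}
The GARCH parameter is $\theta^g=(\omega^g,\gamma,\beta^g)$.

Since $1+b_i$ can be negative, we fix a smooth bijection $p:\mathbb R\to(0,\infty)$ such that $p'>0$ and every derivative of $\log p$ is bounded.
It can be chosen equal to $1+b$ on any given closed half-line in $(-1,\infty)$.
We write $\|\cdot\|_{1/3}$ for the supremum norm plus the $1/3$-H\"older seminorm on $[0,1]$.

\begin{definition}\label{Def-1}
Let $(y_i,b_i)$ be the stationary solution of \eqref{eq-daily}.
A family $\sigma_t(\theta)$, $\theta\in\mathcal O$, of positive, continuous, $\FF_t$-adapted processes is a \emph{positive ERGI volatility} if the following hold for every compact $\Theta'\subset\mathcal O$.
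\begin{enumerate}
\item[(a)] $\int_{i-1}^i\sigma_t^2dt=e^{y_i}$ and $\sigma_i^2=e^{y_i}p(b_i)$.
\item[(b)] For each $\theta$, the path on day $i$ is a measurable function, the same for all $i$, of $(b_{i-2},b_{i-1},|Z_{i,\cdot}|)$.
\item[(c)] $\sigma_t(\theta)$ is smooth in $\theta$, and $\sup_{\theta\in\Theta',\,t\in[0,1]}|\nabla_\theta^j\log\sigma_t|$ has moments of all orders for each $j\ge1$.
\item[(d)] $\sup_{\Theta'}\E[\|\sigma\|_{1/3}^\varepsilon+\sup_{t\in[0,1]}\sigma_t^{-\varepsilon}]<\infty$ for some $\varepsilon>0$, and $\sup_{\Theta'}\E|\sigma_t/\sigma_0-1|^4\to0$ as $t\downarrow0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm-model}
\begin{enumerate}
\item[(a)] For $\theta\in\mathcal O$ and any starting values $b_0\in\mathbb R$ and $\sigma_0^2>0$, the equations \eqref{eq-kim} have no continuous solution that is almost surely positive on $[0,2]$.
\item[(b)] On day $i$, define
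\begin{gather*}
F_s=e^{\omega\varrho_2+\varrho b_{i-1}+\nu Q_i(s)},\qquad
\ell_s=\left\{\frac{e^{y_{i-1}}p(b_{i-1})}{F_0}\right\}^{1-s}p(\omega+\gamma b_{i-1}+\beta\log F_s)^{-s},\\
\Lambda_s=(1-s)\left\{1+\int_0^s\frac{\ell_t\,dt}{(1-t)^2}\right\},\qquad \Lambda_1=\ell_1,\qquad \Phi_s=1-\frac{1-s}{\Lambda_s}.
\end{gather*}
Then
\begin{equation}\label{eq-positive}
\sigma^2_{i-1+s}=F_s\left\{\ell_s\Lambda_s^{-2}+\nu\Phi_sa(s)Z_{i,s}^2\right\}
\end{equation}
is an It\^o process and defines a positive ERGI volatility.
\end{enumerate}
\end{theorem}

Theorem \ref{thm-model}(a) shows that a repair is necessary, and Theorem \ref{thm-model}(b) shows that it can be made without changing any daily integrated volatility.
Negative paths in a related linear model were noticed by \citet{kimshin2022}.
\citet{song2026} gives a positive embedding of an exponential recursion with different innovations.
The results below hold for every family in Definition \ref{Def-1}.

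\section{Estimation procedure}\label{SEC-3}

\subsection{A model setup}

We observe $Y_l=X_{l/m}+\epsilon_l$ for $l=0,\ldots,nm$, where
\[
dX_t=\sigma_t(\theta_0)dB_t+dL_t,\qquad B=\rho_0W+\sqrt{1-\rho_0^2}\,W',
\]
and $W'$ is another Brownian motion.
For notational convenience, all processes are extended to negative times.

\begin{assumption}\label{ass-1}~
\begin{enumerate}
\item[(a)] The family $\sigma_t(\theta)$ is a known positive ERGI volatility.
\item[(b)] $\theta_0\in\Theta=\Theta_1\times[\nu_l,\nu_u]$, a known compact subset of $\mathcal O$, and $\rho_0^2\le\bar r$ for a known $\bar r\in(0,1)$.
\item[(c)] $L$ is a L\'evy process with no Gaussian part, an arbitrary drift, and an arbitrary L\'evy measure $\Pi$.
\item[(d)] The sequence $(\epsilon_l)$ is strictly stationary, has finite variance, and is $d$-dependent for some $d<\infty$.
\item[(e)] $W$, $W'$, $L$, and $(\epsilon_l)$ are independent, and their laws do not depend on $n$ or $m$.
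\end{enumerate}
\end{assumption}

\begin{remark}
The leverage $\rho_0$, the drift, $\Pi$, $d$, and the noise law are all unknown.
The jumps may have infinite variation and no moments.
In other respects, Assumption \ref{ass-1} is narrower than the conditions of \citet{kim2021}.
He allows time-varying drift and jump intensity, irregular times, and any noise, as long as a realized measure with error of order $m^{-1/4}$ is available.
His QMLE also makes no use of the intraday form of the volatility.
Such an error bound alone cannot remove the term $m^{-1/4}$, since the proxy $\exp(y_i+m^{-1/4})$ follows the same GARCH recursion with the intercept $\omega^g+(1-\phi)m^{-1/4}$.
\end{remark}

\subsection{Binary returns}

Fix a Lipschitz function $g\ge0$ that vanishes outside $[1/4,3/4]$ and has $\int g^2=1$. Let
\[
K=\lceil m^{2/3}\rceil,\quad k=\lfloor m/(2K)\rfloor,\quad u=m^{1/12},\quad k'=\lceil k/u\rceil,\quad t_{ij}=i-1+2(j-1)K/m .
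\]
Thus day $i$ contains $k$ blocks of $2K$ returns, and block $j$ starts at $t_{ij}$.
For a weight function $f$, write $Y(f)=\sum_lf(l/m)(Y_l-Y_{l-1})$.
Given tuning constants $\delta,u_0\in(0,1)$, we use the weights
\[
f_{ij}(t)=g\Big(\frac{m(t-t_{ij})}{K}\Big)-g\Big(\frac{m(t-t_{ij})}{K}-1\Big),\quad 1\le j\le k,\qquad f_{i0}(t)=g\Big(\frac{t-i+1}{\delta}\Big).
\]
We draw independent uniform variables $U_{ij}$ on $[0,1]$ and define
\begin{gather*}
I_{ij}=1\{U_{ij}\le\sin^2(uY(f_{ij})/2)\},\quad 1\le j\le k,\\
\hat S_i=\frac4{u^2}\sum_{j=1}^kI_{ij},\qquad \hat P_i=\frac{4k}{u^2k'}\sum_{j=k-k'+1}^kI_{ij},\qquad \Psi_i=\exp\{\mathrm iu_0Y(f_{i0})\}.
\end{gather*}
The statistics $\hat S_i$ and $\hat P_i$ measure the integrated and the closing variance, and $\Psi_i$ is used for the leverage.

We next define a parametric model for the bits.
Its parameter is $\eta=(\xi,\nu,r)$, where $\xi=(\vartheta,c)$, $\vartheta=(\omega,\gamma,\beta)$, $c\in[0,1]$, and $r\in[0,\bar r]$.
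With $f^m(t)=f(\lceil mt\rceil/m)$, and with $u_j=u$ for $j\ge1$, put
\begin{gather*}
N_{ij}=\int f_{ij}^m\sigma_t(\theta)dW_t,\qquad v_{ij}=\int(f_{ij}^m)^2\sigma_t^2(\theta)dt,\\
\pi_{ij}=e^{-(1-r)u_j^2v_{ij}/2}\cos(u_j\sqrt r N_{ij}),\qquad 0\le j\le k .
\end{gather*}
Under $\PP_\eta$, the bits are independent given $W$, with success probabilities
\[
q_{ij}=\frac12\left\{1-\Big(1-\frac{cu^2}{2k}\Big)\pi_{ij}\right\}.
\]
This law can be simulated without knowledge of the jumps or the noise.

\begin{theorem}\label{thm-exact}
Under Assumption \ref{ass-1}, there are numbers $c_m\ge0$ and $\psi_m\in\mathbb C$, with $c_m\to0$ and $\liminf|\psi_m|>0$, such that the following hold for all large $m$.
The joint law of $W$ and $(I_{ij})$ is exactly $\PP_{\eta_0}$, where $\eta_0=(\vartheta_0,c_m,\nu_0,\rho_0^2)$.
Moreover, for every bounded $h$,
\begin{equation}\label{eq-Psi}
\E[\Psi_1h(\hat P_0,\hat S_2)]=\psi_m\E_{\eta_0}[\pi_{10}h(\hat P_0,\hat S_2)].
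\end{equation}
\end{theorem}

Theorem \ref{thm-exact} says that the jumps and the noise flip each bit with probability $c_mu^2/(4k)$ and do nothing else to the bits.
We have no rate for $c_m$, so we estimate it together with $\theta_0$.

\subsection{GARCH parameters estimation}

Let $\bT_i=(\hat S_{i-1},\hat P_{i-1},\hat S_i,\hat P_i)$ and $\bx_i=(e^{y_{i-1}},\sigma_{i-1}^2,e^{y_i},\sigma_i^2)$, and let $\one=(1,1,1,1)^\top$.
For $\bx=(S',P',S,P)\in(0,\infty)^4$, define
\begin{align*}
\mathcal E(\bx;\vartheta)&=p^{-1}(P/S)-\omega-\gamma p^{-1}(P'/S')-\beta\log S,\\
\bz(\bx;\vartheta)&=\big(1,\ p^{-1}(P'/S'),\ \log S,\ \one^\top\nabla_\bx\mathcal E(\bx;\vartheta)\big)^\top .
\end{align*}
By \eqref{eq-daily} and Definition \ref{Def-1}(a), $\mathcal E(\bx_i;\vartheta)=0$ at the parameter that generates $\bx_i$.
Fix a smooth even function $\chi$ that equals one on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$.
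For a constant $R\ge 1$, let $w(\bx)$ be the product of $\chi(R^{-1}\log x)$ over the four coordinates $x$ of $\bx$.
With $\bx=\bT-c\one$, put
\[
\varphi_1(\bT;\xi)=w(\bx)\mathcal E(\bx;\vartheta)\bz(\bx;\vartheta),\qquad
\varphi_2(\bT;\xi)=w(\bx)\{\log S-\omega\varrho_2-\varrho\,p^{-1}(P'/S')\},
\]
and set both to zero if $\bx\notin(0,\infty)^4$.
These functions are smooth and have compact support in $\bT$.
The estimating functions are
\begin{align*}
G_l(\eta)&=\frac1{n-2}\sum_{i=2}^{n-1}\varphi_l(\bT_i;\xi)-\E_\eta\varphi_l(\bT_1;\xi),\qquad l=1,2,\\
G_3(\eta)&=\frac1{n-2}\sum_{i=2}^{n-1}\Psi_ie^{-\hat P_{i-1}}\big\{e^{-\hat S_{i+1}}-\Gamma_m(\eta)\big\},\qquad
\Gamma_m(\eta)=\frac{\E_\eta[\pi_{10}e^{-\hat P_0-\hat S_2}]}{\E_\eta[\pi_{10}e^{-\hat P_0}]}.
\end{align*}
By Theorem \ref{thm-exact}, all three have mean exactly zero at $\eta_0$.
For a constant $\bar c\in(0,1]$, let $\mathcal H=\Theta_1\times[0,\bar c]\times[\nu_l,\nu_u]\times[0,\bar r]$.
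We take measurable minimizers over $\mathcal H$ in three steps:
\[
\tilde\eta=\arg\min_\eta\sum_{l=1}^3|G_l(\eta)|^2,\qquad
\hat\xi=\arg\min_\xi|G_1(\xi,\tilde\nu,\tilde r)|^2,\qquad
\hat\nu=\arg\min_\nu|G_2(\hat\xi,\nu,\tilde r)|^2 .
\]
Finally, $\hat\theta=(\hat\vartheta,\hat\nu)$, and $\hat\theta^g$ is the GARCH parameter of $\hat\theta$.
We set $\hat\omega^g=0$ if \eqref{eq-omega} is infinite at $\hat\theta$.

The limiting covariance matrix in Theorem 2 of \citet{kim2021} is $AV^{-1}$, where $A=\E(1-M_1)^2$ and $V=\E[\nabla_{\theta^g}H_1\nabla_{\theta^g}H_1^\top]$ at $\theta^g_0$.
The following is our main result.

\begin{theorem}\label{thm-main}
Suppose that Assumption \ref{ass-1} holds.
The constants $R,\bar c,\delta,u_0$ can be chosen, using only known quantities, so that the following statements hold as $n\to\infty$, for some $\alpha>0$ and $m_0<\infty$.
Here $\alpha$ depends only on $\Theta$ and the volatility family, while $m_0$ may depend on the laws of the jumps and the noise, but not on $n$.
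\begin{enumerate}
\item[(a)] Along every sequence $m=m_n\ge m_0$, bounded or not,
\[
\hat\theta-\theta_0=O_p(n^{-1/2}),\qquad |\hat\gamma-\gamma_0|+|\hat\beta^g-\beta_0^g|=O_p(n^{-1/2}m^{-\alpha}).
\]
If $\omega_0^g$ is finite, then also $\hat\theta^g-\theta^g_0=O_p(n^{-1/2})$.
\item[(b)] If $\omega_0^g$ is finite, $\nu_l<\nu_0<\nu_u$, and $m\to\infty$ at any speed, then
\[
\sqrt n(\hat\theta^g-\theta_0^g)\overset d\to N(0,\Sigma),\qquad\Sigma=\mathrm{diag}(s_0^2,0,0),
\]
with $s_0^2\in(0,\infty)$ given in \eqref{eq-s}.
If $A<\infty$, then $AV^{-1}-\Sigma$ is positive definite.
\item[(c)] If $\omega_0^g$ is finite, $m\ge m_0$ is fixed, and $\eta_0$ is interior to $\mathcal H$, which requires $\rho_0\ne0$ and $c_m>0$, then $\sqrt n(\hat\theta^g-\theta_0^g)$ converges to a centered, possibly degenerate, normal law.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm-main} removes the term $m^{-1/4}$ from the rate, and it needs no relation between $n$ and $m$.
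The faster rate for the slopes comes from the closing identity, which belongs to the ERGI model but is not used by the QMLE.
The same identity separates $c_m$ from the level of the volatility.
The exponent $\alpha$ in our proof is small, and we do not claim that it is optimal.
\end{remark}

\begin{remark}\label{rem-KL}
The Karhunen--Lo\`eve expansion of $Z_{1,\cdot}$ in $L^2(a(s)ds)$ gives $Q_1=\sum_l\lambda_l\zeta_l^2$, with independent standard normal $\zeta_l$ and largest eigenvalue $\lambda_1=\sup_{h(0)=0}\int ah^2/\int h'^2$.
Hence $\omega^g$ is finite if and only if $2\nu\lambda_1<1$, whereas $A$ is finite if and only if $4\nu\lambda_1<1$.
The simulation study of \citet{kim2021} uses $\beta=0.5$ and $\nu=2$.
There, $h(s)=2s-s^2$ shows that $\lambda_1>1/8$, and $\lambda_1\le\E Q_1<1/4$.
Thus $A=\infty$ for these volatility parameters, while Theorem \ref{thm-main} still covers them.
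\end{remark}

\section{Conclusions}\label{SEC-4}

We have constructed positive It\^o processes with the daily dynamics of the ERGI model.
When the intraday form is known, the drift and leverage are constant, and the jumps and noise are as in Assumption \ref{ass-1}, their parameters can be estimated at the root-$n$ rate at every sufficiently high sampling frequency.
The reason is that binary returns depend on the laws of the jumps and the noise through one number.

The results are asymptotic, and we report no numerical study.
The tuning constants and $m_0$ come from compactness arguments, and the expectations under $\PP_\eta$ are treated as computed exactly.
Practical tuning, time-varying jump intensities, and noise that depends on the volatility remain open.

\section{Proofs}\label{SEC-5}

Throughout, $C$ denotes positive constants that do not depend on $n$, $m$, or the value of the parameter in the compact set under consideration.

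\subsection{Proof of Theorem \ref{thm-model}}

Consider (a), and suppose that a positive solution exists.
On day $i$, the function $x_s=\log\bar\sigma^2_{i-1+s}$ satisfies $x_0=\log\sigma_{i-1}^2$ and $x_s'=b_{i-1+s}$.
By \eqref{eq-kim}, this is a linear differential equation, so
\[
x_s=A_1(s)\log\sigma_{i-1}^2+A_2(s)b_{i-1}+A_3(s)+\nu\int_0^se^{\beta(s-t)}(1-t)Z_{i,t}^2dt,
\]
where the $A_l$ are deterministic and continuous, $A_1(0)=1$, and $A_2(0)=0$.
At $s=1$, we have $A_1(1)=1+\beta\varrho_2-\beta^*(\varrho_2-2\varrho_3)=0$, $A_2(1)=\varrho$, and $A_3(1)=\omega\varrho_2$, which is \eqref{eq-daily}.
Thus $y_1=\nu Q_1+O(1)$ and $b_1=\beta\nu Q_1+O(1)$, where $Q_1$ is unbounded.
If $\beta<0$, then $\sigma_1^2=e^{y_1}(1+b_1)$ is negative with positive probability.

Let $\beta>0$. Then $\beta^g<1$.
For $\gamma>0$ this follows from $\phi<1$, and for $\gamma<0$ from $\beta^g\le\beta\int_0^1te^{\beta t}dt<1$.
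Hence we can fix $s\in(0,1)$ with $A_1(s)+\beta A_2(s)>\beta^g$.
The event $\{\sup_t|Z_{2,t}|\le1\}$ has positive probability and is independent of $Q_1$.
On this event, as $Q_1\to\infty$, we have on day 2
\[
x_s-x_1=\{A_1(s)+\beta A_2(s)-\beta^g\}\nu Q_1+O(\log Q_1)\to\infty .
\]
So $\int_1^{1+s}\sigma_t^2dt=se^{x_s}>e^{x_1}=\int_1^2\sigma_t^2dt$ with positive probability, a contradiction.

Consider (b).
The number $\Lambda_s$ is a weighted average of $1$ and the values $\ell_t$, $t\le s$, and the weights concentrate at $t=1$ as $s\to1$.
Hence $\Lambda$ is positive and continuous on $[0,1]$.
We have $\Phi_0=0$, $\Phi_1=1$, and $\Phi_s'=\ell_s/\Lambda_s^2$.
Therefore \eqref{eq-positive} is positive and equals $(\Phi_sF_s)'$, and its integral is $F_1=e^{y_i}$.
Its values at $s=0$ and $s=1$ are $e^{y_{i-1}}p(b_{i-1})$ and $e^{y_i}p(b_i)$.
This proves continuity and Definition \ref{Def-1}(a).
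Adaptedness is clear, and Definition \ref{Def-1}(b) follows from $y_{i-1}=(b_{i-1}-\omega-\gamma b_{i-2})/\beta$.

Take $i=1$ and $\sup_{\Theta'}|\phi|<\bar\phi<1$, and put $\Upsilon=1+\sum_{l\ge0}\bar\phi^{\,l}\sup_sZ_{1-l,s}^2$.
This variable has a finite exponential moment of some positive order.
Since $b_i=\sum_{l\ge0}\phi^l(\omega\varrho_1+\beta\nu Q_{i-l})$, the functions $\log F_s$ and $\log\ell_s$ and their first $s$-derivatives are bounded by $C\Upsilon$, and their $j$th $\theta$-derivatives by $C_j\Upsilon^j$.
Among nonnegative functions, the property that $|\nabla^j_\theta f|\le C_j\Upsilon^jf$ for all $j$ is preserved by sums, products, integrals with positive weights, and reciprocals of positive functions.
Since $\Phi_s=(1-s)\Lambda_s^{-1}\int_0^s\ell_t(1-t)^{-2}dt$, the function \eqref{eq-positive} has this property.
This proves Definition \ref{Def-1}(c).

Next, $|\log\Lambda_s|\le C\Upsilon$, and integration by parts gives
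\[
|\Lambda_s'|=\Big|\ell_0-1+\int_0^s\frac{\ell_t'\,dt}{1-t}\Big|\le e^{C\Upsilon}\{1+|\log(1-s)|\}.
\]
The right side is square integrable in $s$.
Thus the coefficients in \eqref{eq-positive} are absolutely continuous, $\sigma^2$ is an It\^o process, and
\[
\sigma_s\ge e^{-C\Upsilon},\qquad\|\sigma\|_{1/3}\le e^{C\Upsilon}(1+\|Z_{1,\cdot}\|^2_{1/3}).
\]
This gives the first part of Definition \ref{Def-1}(d), and also $\sup_{\Theta'}|\sigma_s/\sigma_0-1|\to0$ almost surely as $s\downarrow0$.
For $s\le1/2$, we have $\Lambda_s\ge1/2$, $F_s/F_0\le e^{Cs\Upsilon}$, and $\ell_s+\Phi_s\le C\ell_0e^{Cs\Upsilon}$.
Hence $\sigma_s^2/\sigma_0^2\le C\Upsilon e^{Cs\Upsilon}$, and dominated convergence gives the second part.
\endpf

\subsection{Proof of Theorem \ref{thm-exact}}

We have
\begin{gather*}
Y(f_{ij})=\rho_0N_{ij}+\sqrt{1-\rho_0^2}\int f_{ij}^m\sigma_tdW'_t+J_{ij},\\
J_{ij}=\int f_{ij}^mdL+\sum_l\big\{f_{ij}(l/m)-f_{ij}((l+1)/m)\big\}\epsilon_l .
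\end{gather*}
Let $j\ge1$ and $K/2-2>d$.
Different half-blocks use disjoint increments of $L$, and they use noise variables that are more than $d$ indices apart.
Hence the $J_{ij}$ are i.i.d., and each is the difference of two i.i.d.\ variables.
In particular, $\psi=\E e^{\mathrm iuJ_{11}}$ lies in $[0,1]$.
Given $W$, the integrals with respect to $W'$ are independent $N(0,v_{ij})$ variables.
So the bits are conditionally independent, and
\[
\PP(I_{ij}=1\mid W)=\tfrac12\big\{1-\E[\cos(uY(f_{ij}))\mid W]\big\}=\tfrac12(1-\psi\pi_{ij}).
\]
This is $q_{ij}$ with $c_m=2k(1-\psi)/u^2$.

The noise part of $J_{11}$ has mean zero and variance at most $C/K$.
The characteristic function of the L\'evy part at $u$ is $\exp[-\iint\{1-\cos(uxf_{11}^m(t))\}\Pi(dx)dt]$. Therefore
\[
c_m\le Ck/K+C\int\min(x^2,u^{-2})\,\Pi(dx)\to0 .
\]

Let $\psi_m=\E e^{\mathrm iu_0J_{10}}$.
The noise part of $J_{10}$ tends to zero in $L^2$, and the L\'evy factor has modulus at least $\exp\{-C\int\min(x^2,1)\Pi(dx)\}$.
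Thus $\liminf|\psi_m|>0$.
For large $m$, the variable $\Psi_1$ is independent of the bits of days $0$ and $2$ given $W$, and
\[
\E[\Psi_1\mid W]=\psi_me^{-(1-\rho_0^2)u_0^2v_{10}/2}e^{\mathrm iu_0\rho_0N_{10}} .
\]
By Definition \ref{Def-1}(b), the map $W\mapsto-W$ preserves $\sigma$ and all $q_{ij}$, and it changes the sign of $N_{10}$.
So the sine part contributes nothing, and \eqref{eq-Psi} follows.
\endpf

\subsection{Proof of Theorem \ref{thm-main}}

From now on, $m$ is large.
Let $\mathcal Z_i$ collect the increments of $W,W',L$ on day $i$, the noise variables that enter $Y(f_{i0}),\ldots,Y(f_{ik})$, and the $U_{ij}$.
The $\mathcal Z_i$ are i.i.d.
By Definition \ref{Def-1}(b), $\bx_i$, $Q_i$, and the $i$th summands of $G_1,G_2,G_3$ are functions of $(b_{i-3},\mathcal Z_{i-2},\ldots,\mathcal Z_{i+1})$.

\begin{lemma}\label{lem-mix}
Let $h_i=h(b_{i-3},\mathcal Z_{i-2},\ldots,\mathcal Z_{i+1})$ with $h$ bounded.
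Then $\var(\sum_{i=1}^nh_i)\le Cn\|h_1\|_{L^4}^2$, where $C$ depends only on $\Theta$.
For fixed $h$ and $m$, $n^{-1}\var(\sum_{i=1}^n h_i)$ converges, and $n^{-1/2}\sum_{i=1}^n(h_i-\E h_i)$ is asymptotically normal with this limiting variance.
\end{lemma}

\textbf{Proof of Lemma \ref{lem-mix}.}
By Remark \ref{rem-KL}, $b_l$ is the sum of $\phi^lb_0$, a variable $\beta\nu\lambda_1\zeta^2$ with $\zeta$ standard normal, and a remainder, and the three terms are independent.
Also $|\beta\nu\lambda_1|\ge1/C$.
Since $\zeta^2$ has a decreasing density, the total variation distance between $\zeta^2$ and $\zeta^2+t$ is $\PP(\zeta^2\le|t|)\le|t|^{1/2}$.
Hence the expected distance between the law of $b_l$ given $(\mathcal Z_i)_{i\le0}$ and its stationary law is at most $C|\phi|^{l/2}$.
The sequence $(h_i)_{i\le-1}$ is a function of $(\mathcal Z_i)_{i\le0}$, while $(h_i)_{i\ge l+3}$ is a function of $b_l$ and $(\mathcal Z_i)_{i>l}$.
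So the strong mixing coefficient at lag $l+4$ is at most $C|\phi|^{l/2}$.

By the inequality of \citet{davydov1968}, a covariance is at most a constant times the square root of the mixing coefficient times the two $L^4$ norms.
This gives the variance bound.
The second statement is the central limit theorem for bounded stationary sequences with summable mixing coefficients \citep{ibragimov1962}.
\endpf

\medskip
We extend the notation to $m=\infty$ by setting $\hat S_i=e^{y_i}+c$, $\hat P_i=\sigma_i^2+c$, and $f_{10}^\infty=f_{10}$.
The next lemma controls the dependence of the moments on $\eta$, uniformly in $m$ and without a finite mean of $\sigma_t^2$.

\begin{lemma}\label{lem-approx}
There is $\alpha>0$, depending only on $\Theta$ and the volatility family, such that the following hold on $\Theta_1\times[0,1]\times[\nu_l,\nu_u]\times[0,\bar r]$.
\begin{enumerate}
\item[(a)] $\E_\eta[|\bT_1-\bx_1-c\one|\wedge1]\le Cm^{-4\alpha}$.
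\item[(b)] Let $\bT$ be a subvector of $(\hat S_0,\hat P_0,\hat S_1,\hat P_1,\hat S_2)$, and let $h$ be smooth with $|\nabla^jh(\bx)|\le e^{-|\bx|_1}$ for $j\le2$ on the nonnegative orthant.
For $\iota\in\{0,1\}$, put $\mathcal M_m(\eta)=\E_\eta[\pi_{10}^\iota h(\bT)]$.
Then $\mathcal M_m$ is twice continuously differentiable, and $\mathcal M_\infty$ has Lipschitz constant at most $C$.
The supremum norm and the Lipschitz constant of $\mathcal M_m-\mathcal M_\infty$ are at most $Cm^{-\alpha}$.
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma \ref{lem-approx}.}
We let $\theta$ range over a compact neighborhood of $\Theta$ in $\mathcal O$ and take $\varepsilon$ from Definition \ref{Def-1}(d).

\emph{Approximation.}
Put $\varsigma=m^{1/288}$.
Stop $\sigma$ on day 1 when its H\"older norm over $[0,t]$ first reaches $\varsigma$, and replace it by zero if $\sigma_0\ge\varsigma$.
Generate the bits as $1\{U_{1j}\le q_{1j}\}$.
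Then stopping changes the path, its stochastic integrals, and the bits with probability at most $C\varsigma^{-\varepsilon}$.
Up to this error, we may assume that $\|\sigma\|_{1/3}\le\varsigma$.

Write $\pi_{1j}=\E[\cos(u_j\bar X_j)\mid W]$, where $\bar X_j=\int f_{1j}^m\sigma_t\,d(\sqrt rW+\sqrt{1-r}W')_t$.
For $j\ge1$, let $\mathcal G_j$ be generated by $\FF_{t_{1j}}$ and $I_{11},\ldots,I_{1,j-1}$.
Since $k\int(f_{1j}^m)^2=1+O(1/k)$, the It\^o isometry and the Burkholder--Davis--Gundy inequality give
\[
k\E[\bar X_j^2\mid\mathcal G_j]=\sigma_{t_{1j}}^2+O(\varsigma^2k^{-1/3}),\qquad\E[\bar X_j^4\mid\mathcal G_j]\le C\varsigma^4k^{-2}.
\]
Using $|\cos x-1+x^2/2|\le x^4$, $k\asymp m^{1/3}$, and $u^2/k\asymp m^{-1/6}$, we obtain
\[
\frac{4k}{u^2}\E[I_{1j}\mid\mathcal G_j]=c+\sigma^2_{t_{1j}}+O(\varsigma^4m^{-1/9}).
\]
The conditional variance of a bit is at most its conditional mean.
So the martingale parts of $\hat S_1$ and $\hat P_1$ have variances at most $C\varsigma^4/u$.
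The last $k'$ blocks lie within $C/u$ of time 1, where $\sigma^2$ varies by at most $C\varsigma^2u^{-1/3}$.
Therefore
\[
\E|\hat S_1-\textstyle\int_0^1\sigma_t^2dt-c|+\E|\hat P_1-\sigma_1^2-c|\le C\varsigma^4m^{-1/36}=Cm^{-1/72}.
\]
Replacing $f_{10}^m$ by $f_{10}$ changes $\pi_{10}$ by at most $C\varsigma/m$ in $L^1$.
With $4\alpha=\min(1/72,\varepsilon/288)$, stationarity now gives (a) and
\begin{equation}\label{eq-sup}
|\mathcal M_m-\mathcal M_\infty|\le Cm^{-4\alpha}.
\end{equation}

\emph{Derivatives of the stochastic integrals.}
On a ball of values of $\theta$, regard $\sigma_t(\cdot)$ as an integrand with values in the Sobolev space $H^5$.
Its norm is almost surely bounded on each day by Definition \ref{Def-1}(c).
Since $H^5$ embeds in $C^2$ in four dimensions, $N_{ij}(\theta)$ has a $C^2$ version, which can be differentiated under the integral sign.

Fix $\theta$ and $(i,j)$ with $i\in\{0,1,2\}$ and $0\le j\le k$.
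Write $v=v_{ij}$ and $v_*=\int(f_{ij}^m)^2$, and let $N$ be $N_{ij}$ or one of its partial derivatives of order at most two.
By Definition \ref{Def-1}(c) and (d), there is a variable $\Upsilon\ge1$, with each moment bounded uniformly, such that
\[
\langle N\rangle+|\nabla_\theta v|+|\nabla^2_\theta v|\le\Upsilon v,\qquad|\log(v/v_*)|\le\Upsilon .
\]
Split according to the integer $l$ with $e^{l-1}<v/v_*\le e^l$, and use the inequality $\PP(N^2>x,\langle N\rangle\le x')\le2e^{-x/(2x')}$ for continuous local martingales.
This gives
\[
\PP(N^2>tv)\le\PP(\Upsilon>\sqrt t)+2(2\sqrt t+3)e^{-\sqrt t/(2e)}.
\]
So each moment of $N^2/v$ is bounded uniformly.
Let $\Xi$ be the maximum of $\Upsilon$ and all these ratios.
There are $O(k)$ ratios, and hence $\E\Xi^8\le Cm^{\alpha}$.

\emph{Derivatives of the moments.}
Put $x=u_j^2v_{ij}$.
The first two $\eta$-derivatives of $(1-r)x$ and of $ru_j^2N_{ij}^2$ are bounded by $C\Xi x$, and the function $t\mapsto\cos\sqrt t$ has bounded derivatives on $[0,\infty)$.
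Thus, for $l=1,2$,
\[
|\nabla_\eta^l\pi_{ij}|\le C\Xi^2(x+x^2)e^{-(1-\bar r)x/2}\le C\Xi^2\min(x,1).
\]
For $j\ge1$, we also have $q_{ij}\ge(1-e^{-(1-\bar r)x/2})/2\ge\min(x,1)/C$. It follows that
\begin{equation}\label{eq-dq}
|\nabla_\eta^lq_{ij}|\le C\Xi^2(q_{ij}+u^2/k),\qquad l=1,2 .
\end{equation}

Relabel the blocks of the three days by one index.
Then $\bT=\sum_j\ba_jI_j$ with nonnegative vectors $\ba_j$ that satisfy $|\ba_j|_1\le1$ and $\sum_j|\ba_j|_1u^2/k\le C$.
Let $\bar q=\sum_j|\ba_j|_1q_j$.
The conditional mean $\mathcal P=\E_\eta[h(\bT)\mid W]$ is affine in each $q_j$.
Its first and mixed second partial derivatives are expected first and second differences of $h$.
Since $\E[e^{-|\ba_j|_1I_j}\mid W]\le e^{-|\ba_j|_1q_j/2}$, we get
\[
\Big|\frac{\partial\mathcal P}{\partial q_j}\Big|\le C|\ba_j|_1e^{-\bar q/2},\qquad
\Big|\frac{\partial^2\mathcal P}{\partial q_j\partial q_l}\Big|\le C|\ba_j|_1|\ba_l|_1e^{-\bar q/2}.
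\]
By \eqref{eq-dq} and the chain rule, the first two $\eta$-derivatives of $\pi_{10}^\iota\mathcal P$ are bounded by $C\Xi^4(1+\bar q)^2e^{-\bar q/2}\le C\Xi^4$.
They are bounded in $L^2$ uniformly in $\eta$, so we may differentiate under the expectation, and $|\nabla^2\mathcal M_m|\le Cm^\alpha$.

For $m=\infty$, only the index $(i,j)=(1,0)$ is needed in $\Xi$.
The first two derivatives of $\bT$ are bounded by $1+|\bT|$ times a variable with all moments, and the decay of $h$ absorbs the factor $1+|\bT|$.
So the first two derivatives of $\mathcal M_\infty$ are bounded by $C$.

Finally, apply Taylor's formula to $\mathcal M_m-\mathcal M_\infty$ in each coordinate, with a step of length $m^{-2\alpha}$.
By \eqref{eq-sup}, for $\theta$ near $\Theta$,
\[
|\nabla(\mathcal M_m-\mathcal M_\infty)|\le C(m^{-4\alpha}m^{2\alpha}+m^{-2\alpha}m^{\alpha})\le Cm^{-\alpha}.
\]
The Lipschitz bounds follow from the gradient bounds for nearby points and from the supremum bounds for distant points.
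\endpf

\medskip
For $\eta,\eta'\in\mathcal H$ and $m\le\infty$, define
\[
\Delta_{l,m}(\eta',\eta)=\E_{\eta'}\varphi_l(\bT_1;\xi)-\E_\eta\varphi_l(\bT_1;\xi),\quad l=1,2,\qquad\Delta_{3,m}(\eta',\eta)=\Gamma_m(\eta')-\Gamma_m(\eta),
\]
and let $\mu(\vartheta,\nu)=\E[w(\bx_1)\nu Q_1]$, with $\bx_1$ and $Q_1$ generated by $\theta=(\vartheta,\nu)$.

\begin{lemma}\label{lem-ident}
Take $R$ large and then $\bar c$ small. Take $\delta$ small and then $u_0$ small.
Then there is $\kappa>0$ such that the following hold on $\mathcal H$.
\begin{enumerate}
\item[(a)] $|\Delta_{1,\infty}(\eta',\eta)|\ge\kappa|\xi-\xi'|$, and $\Delta_{1,\infty}(\eta',\eta)=0$ if $\xi=\xi'$.
\item[(b)] $\Delta_{2,\infty}(\eta',\eta)=\mu(\vartheta,\nu')-\mu(\vartheta,\nu)+O(|\xi-\xi'|)$ and $\partial_\nu\mu\ge\kappa$. Moreover, $\partial_\nu\mu\to\E Q_1$ uniformly on $\Theta$ as $R\to\infty$.
\item[(c)] The denominator of $\Gamma_\infty$ is at least $\kappa$, and $|\partial_r\Gamma_\infty|\ge\kappa$.
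\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma \ref{lem-ident}.}
Consider (a).
For $m=\infty$, we have $\E_\eta\varphi_1(\bT_1;\xi)=0$.
Hence, with $\bx_1$ generated by $\theta'$,
\[
\Delta_{1,\infty}(\eta',\eta)=\E\big[(w\mathcal E\bz)(\bx_1-(c-c')\one;\vartheta)\big].
\]
This vanishes at $\xi=\xi'$ and has bounded first and second derivatives in $\xi$.
Its Jacobian at $\xi'$ is $-\Omega$, where $\Omega=\E[(w\bz\bz^\top)(\bx_1;\vartheta')]$.

We check that the coordinates of $\bz(\bx_1;\vartheta')$ are linearly independent.
The variables $b_{-1},Q_0,Q_1$ are independent and have densities.
Since $\gamma'\nu'\ne0$, the vector $(b_0,y_0,y_1)$ is an invertible affine image of them, so it has a density.
The first three coordinates of $\bz$ are $1,b_0,y_1$, and the fourth is
\[
\gamma'\,\frac{p(b_0)-1}{p'(b_0)}\,e^{-y_0}+\text{a function of }(b_0,y_1).
\]
As $p(b_0)\ne1$ almost surely, a linear relation involving the fourth coordinate would make $y_0$ a function of $(b_0,y_1)$.
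The existence of a density excludes this, and it also excludes a relation among $1,b_0,y_1$.
The weight $w$ increases to one with $R$, and $\Omega$ is continuous in $\theta'$.
By compactness, for each large $R$ the smallest eigenvalue of $\Omega$ is at least some $\kappa_1>0$ on $\Theta$.

Taylor's formula now gives $|\Delta_{1,\infty}|\ge\kappa_1|\xi-\xi'|-C|\xi-\xi'|^2$.
When $c=c'$, the first three coordinates of $\Delta_{1,\infty}$ equal the upper left $3\times3$ block of $\Omega$ applied to $\vartheta'-\vartheta$.
So we also have $|\Delta_{1,\infty}|\ge\kappa_1|\xi-\xi'|-C\bar c$.
Use the first bound if $|\xi-\xi'|\le\kappa_1/(2C)$ and the second otherwise.
For small $\bar c$, this proves (a).

Consider (b).
For $m=\infty$, the mean of $\varphi_2(\bT_1;\xi)$ under $(\xi,\nu',r')$ is $\mu(\vartheta,\nu')$.
The expansion thus follows from the Lipschitz bound in Lemma \ref{lem-approx}(b).
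The logarithms of the coordinates of $\bx_1$ and their $\nu$-derivatives are bounded in $L^2$. Hence
\[
\partial_\nu\mu=\E[w(\bx_1)Q_1]+O(1/R)\to\E Q_1
\]
uniformly, and $\E Q_1$ is bounded away from zero.

Consider (c).
Let $\tilde\E$ be the expectation under the measure with density proportional to $e^{-\sigma_0^2}$.
The density is $\FF_0$-measurable, so $W$ remains a Brownian motion after time zero.
Write $N=N_{10}$, $v=v_{10}$, $\pi=\pi_{10}$, and $D=\exp(-e^{y_2})$.
Then $e^c\Gamma_\infty=\tilde\E[\pi D]/\tilde\E\pi$.
Since $\sigma_0^4e^{-\sigma_0^2}$ is bounded, Definition \ref{Def-1}(d) gives $\tilde\E(\sigma_t-\sigma_0)^4\to0$ as $t\downarrow0$.
Consequently, $\tilde\E(v+N^2)^2\le C\delta^2$ for small $\delta$, and
\begin{equation}\label{eq-N2}
N^2-v=\sigma_0^2\Big\{\Big(\int f_{10}dW\Big)^2-\delta\Big\}+o(\delta)
\end{equation}
in $L^2$ under the new measure, uniformly on $\Theta$. We also have
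\[
\pi=1+O(u_0^2(v+N^2)),\qquad\partial_r\pi=\tfrac12u_0^2(v-N^2)+O(u_0^4(v+N^2)^2).
\]
The first expansion bounds the denominator below for small $u_0$.
Because $\tilde\E(N^2-v)=0$, the two expansions give
\begin{equation}\label{eq-dr}
e^c\partial_r\Gamma_\infty=-\tfrac12u_0^2\,\tilde\E[(N^2-v)D]+O(u_0^4).
\end{equation}
It remains to bound the expectation in \eqref{eq-dr} away from zero for each small fixed $\delta$.

By \eqref{eq-daily}, $y_2$ is the sum of an $\FF_0$-measurable variable and $\beta^g\nu Q_1+\nu Q_2$.
Hence $\E[D\mid\FF_1]=h(Q_1)$, where the function $h$ is $\FF_0$-measurable and has uniformly bounded derivatives of each order, and $h'$ has the strict sign of $-\beta^g$.
Put
\[
Q'=\int_\delta^1a(t)(W_t-W_\delta)^2dt,\quad\bar W=\int_\delta^1a(t)(W_t-W_\delta)dt,\quad\bar a=\int_\delta^1a(t)dt,\quad Z=Z_{1,\delta}.
\]
Then $Q_1=Q'+2Z\bar W+\bar aZ^2+Q_1(\delta)$.
Expand $h$ around $Q'$.
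The term $2Z\bar Wh'(Q')$ has conditional mean zero by symmetry, so
\[
\E[D\mid\FF_\delta]=\E[h(Q')\mid\FF_0]+\varkappa_\delta Z^2+O(\delta^{3/2}),\qquad\varkappa_\delta=\E[\bar ah'(Q')+2\bar W^2h''(Q')\mid\FF_0],
\]
with the remainder bounded in $L^2$.
The first term is orthogonal to $N^2-v$.
Furthermore, $\varkappa_\delta\to\varkappa_0$ uniformly, and the covariance of $(\int f_{10}dW)^2$ and $Z^2$ is $2\delta^2(\int g)^2$.
By \eqref{eq-N2}, uniformly on $\Theta$,
\begin{equation}\label{eq-limit}
\delta^{-2}\tilde\E[(N^2-v)D]\to2\Big(\int g\Big)^2\tilde\E[\sigma_0^2\varkappa_0].
\end{equation}
Let $d_l$ be the coefficients of the constant function 1 in the Karhunen--Lo\`eve basis of Remark \ref{rem-KL}.
At $\delta=0$, we have $\bar a=\sum d_l^2$ and $\bar W=\sum d_l\sqrt{\lambda_l}\zeta_l$.
The cross terms in $\bar W^2$ contribute nothing, by symmetry, and Gaussian integration by parts gives
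\[
\varkappa_0=\sum_ld_l^2\,\E[h'(Q_1)+2\lambda_l\zeta_l^2h''(Q_1)\mid\FF_0]=\sum_ld_l^2\,\E[\zeta_l^2h'(Q_1)\mid\FF_0].
\]
This has the strict sign of $-\beta^g$.
The limit in \eqref{eq-limit} is therefore nonzero, and it is continuous on the compact set $\Theta$.
Choosing $\delta$ and then $u_0$ small in \eqref{eq-dr} proves (c).
\endpf

\medskip
\textbf{Proof of Theorem \ref{thm-main}.}
We first fix the tuning constants.
Let $\tau^2=\lim_n n^{-1}\var\{\sum_{i=1}^nw(\bx_i)\nu Q_i\}$.
By Lemma \ref{lem-mix},
\[
|\tau-\nu(\var Q_1)^{1/2}|\le C\|\{1-w(\bx_1)\}Q_1\|_{L^4}\to0
\]
uniformly on $\Theta$ as $R\to\infty$.
Put $\varepsilon_0=\frac12\min_\Theta\nu^2\var Q_1$.
We choose the constants as in Lemma \ref{lem-ident}, with $R$ so large that
\begin{equation}\label{eq-R}
0<\frac{\tau^2}{(\partial_\nu\mu)^2}\le(1+\varepsilon_0)\frac{\nu^2\var Q_1}{(\E Q_1)^2}\quad\text{on }\Theta .
\end{equation}

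Consider (a).
Apply Lemma \ref{lem-approx}(b) to constant multiples of the coordinates of $\varphi_l(\cdot;\xi)$, with $\xi$ held fixed, and to the numerator and the denominator of $\Gamma_m$.
We obtain
\begin{equation}\label{eq-Delta}
|\Delta_{l,m}(\eta',\eta)-\Delta_{l,\infty}(\eta',\eta)|\le Cm^{-\alpha}|\eta-\eta'|,\qquad l=1,2,3 .
\end{equation}
For large $m$, we have $\eta_0\in\mathcal H$, and Theorem \ref{thm-exact} gives
\[
\E G_l(\eta)=\Delta_{l,m}(\eta_0,\eta),\quad l=1,2,\qquad\E G_3(\eta)=\psi_m\E_{\eta_0}[\pi_{10}e^{-\hat P_0}]\,\Delta_{3,m}(\eta_0,\eta).
\]
The factor in front of $\Delta_{3,m}$ is bounded away from zero in modulus.
Since $\Gamma_\infty$ is Lipschitz, the three parts of Lemma \ref{lem-ident} bound $|\xi-\xi_0|$, $|\nu-\nu_0|$, and $|r-\rho_0^2|$ in turn by $C\sum_l|\Delta_{l,\infty}(\eta_0,\eta)|$.
By \eqref{eq-Delta}, there is $m_0$ such that
\begin{equation}\label{eq-lower}
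\sum_{l=1}^3|\E G_l(\eta)|\ge|\eta-\eta_0|/C\qquad\text{for all }\eta\in\mathcal H\text{ and }m\ge m_0 .
\end{equation}
We also take $m_0$ so large that $Cm_0^{-\alpha}\le\kappa/2$ for the constant in \eqref{eq-Delta}.

Let $\mathbb Z_l=G_l-\E G_l$.
For $l=1,2$, this is a function of $\xi$ alone.
Lemma \ref{lem-mix} bounds the variances of its derivatives up to order five by $C/n$ on a ball that contains $\Theta_1\times[0,1]$.
The Sobolev embedding then gives
\begin{equation}\label{eq-emp}
\sup_\xi\{|\mathbb Z_l(\xi)|+|\nabla\mathbb Z_l(\xi)|\}=O_p(n^{-1/2}),\qquad l=1,2,
\end{equation}
uniformly in $m$.
The process $\mathbb Z_3$ is affine in the bounded function $\Gamma_m$, so $\sup|\mathbb Z_3|=O_p(n^{-1/2})$ as well.
By \eqref{eq-lower} and the definition of $\tilde\eta$, we conclude that $\tilde\eta-\eta_0=O_p(n^{-1/2})$.

We have $\varphi_1(\bx_i+c_m\one;\xi_0)=0$ and $\varphi_2(\bx_i+c_m\one;\xi_0)=w(\bx_i)\nu_0Q_i$.
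Since the $\varphi_l$ are bounded and Lipschitz, Lemma \ref{lem-approx}(a) shows that $\varphi_l(\bT_i;\xi_0)$ is within $Cm^{-\alpha}$ of these values in $L^4$.
By Lemma \ref{lem-mix},
\begin{equation}\label{eq-score}
\begin{split}
\mathbb Z_1(\xi_0)&=O_p(n^{-1/2}m^{-\alpha}),\\
\mathbb Z_2(\xi_0)&=\frac1{n-2}\sum_{i=2}^{n-1}\{w(\bx_i)\nu_0Q_i-\mu(\theta_0)\}+O_p(n^{-1/2}m^{-\alpha}).
\end{split}
\end{equation}
Lemma \ref{lem-ident}(a), \eqref{eq-Delta}, \eqref{eq-emp}, and \eqref{eq-score} now give
\begin{align*}
|G_1(\xi_0,\tilde\nu,\tilde r)|&=O_p(n^{-1/2}m^{-\alpha}),\\
|G_1(\hat\xi,\tilde\nu,\tilde r)|&\ge\{\kappa/2-O_p(n^{-1/2})\}|\hat\xi-\xi_0|-O_p(n^{-1/2}m^{-\alpha}).
\end{align*}
Since $\hat\xi$ is a minimizer, $\hat\xi-\xi_0=O_p(n^{-1/2}m^{-\alpha})$.
Similarly, Lemma \ref{lem-ident}(b) gives, uniformly in $\nu$,
\begin{equation}\label{eq-G2}
\big|G_2(\hat\xi,\nu,\tilde r)-\mathbb Z_2(\xi_0)-\mu(\hat\vartheta,\nu_0)+\mu(\hat\vartheta,\nu)\big|\le Cm^{-\alpha}|\nu-\nu_0|+O_p(n^{-1/2}m^{-\alpha}),
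\end{equation}
with the constant $C$ of \eqref{eq-Delta}.
Comparing $\hat\nu$ with $\nu_0$, we get $\hat\nu-\nu_0=O_p(n^{-1/2})$.

The slopes $\gamma$ and $\beta^g$ are smooth functions of $\vartheta$.
Changing $\beta$ by $t$ multiplies $Q_1$ by at most $e^{|t|}$.
So the set $\{2\nu\lambda_1<1\}$, on which $\omega^g$ is finite, is open, and $\omega^g$ is smooth there by dominated convergence.
This proves (a).

Consider (b).
By \eqref{eq-G2}, the continuous function $G_2(\hat\xi,\cdot,\tilde r)$ has opposite signs at $\nu_l$ and $\nu_u$ with probability tending to one, and then $\hat\nu$ is a zero of it.
Since $m\to\infty$, \eqref{eq-G2} gives $\hat\nu-\nu_0=\mathbb Z_2(\xi_0)/\partial_\nu\mu(\theta_0)+o_p(n^{-1/2})$.
Also $\hat\vartheta-\vartheta_0=o_p(n^{-1/2})$.
The sum in \eqref{eq-score} does not depend on $m$, so Lemma \ref{lem-mix}, \eqref{eq-omega}, and the delta method give the stated limit with
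\begin{equation}\label{eq-s}
s_0^2=(1-\gamma)^2\KK'(\nu)^2\frac{\tau^2}{(\partial_\nu\mu)^2}.
\end{equation}
Here and in the comparison below, all quantities are evaluated at $\theta_0$.

Suppose that $A<\infty$.
With $e_l=\lambda_l/(1-2t\lambda_l)$, we have $\KK'(t)=\sum e_l$, $\KK''(t)=2\sum e_l^2$, and $\KK'''(t)=8\sum e_l^3$.
Thus $\KK''$ is increasing and convex.
By the Cauchy--Schwarz inequality, $\KK'''\KK'\ge2(\KK'')^2$, so $\KK''/(\KK')^2$ is nondecreasing.
By Jensen's inequality,
\[
\log(1+A)=\KK(2\nu)-2\KK(\nu)=\int_0^\nu\!\!\int_0^\nu\KK''(t+t')\,dt\,dt'\ge\nu^2\KK''(\nu)\ge\KK'(\nu)^2\frac{\nu^2\var Q_1}{(\E Q_1)^2}.
\]
We also have $\log(1+A)\ge\nu^2\KK''(0)\ge2\varepsilon_0$, and hence $A>(1+\varepsilon_0)\log(1+A)$.
Together with \eqref{eq-R} and \eqref{eq-s}, this yields $s_0^2<(1-\gamma)^2A$.

The gradients satisfy $\nabla_{\theta^g}H_i-\gamma\nabla_{\theta^g}H_{i-1}=(1,H_{i-1},y_{i-1})^\top$.
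These three variables are linearly independent, so $V$ is positive definite, and $V_{11}=(1-\gamma)^{-2}$.
For $\mathbf t\in\mathbb R^3\setminus\{0\}$, the Cauchy--Schwarz inequality gives $t_1^2\le V_{11}\mathbf t^\top V^{-1}\mathbf t$. Therefore
\[
\mathbf t^\top\Sigma\mathbf t=s_0^2t_1^2\le\frac{s_0^2}{(1-\gamma)^2}\,\mathbf t^\top V^{-1}\mathbf t<A\,\mathbf t^\top V^{-1}\mathbf t .
\]

Consider (c).
Regard $G=(G_1,G_2,G_3)$ as a real vector.
For fixed $m$, its mean does not depend on $n$ and is twice continuously differentiable by Lemma \ref{lem-approx}(b).
By \eqref{eq-emp} and the form of $\mathbb Z_3$, the gradient of $G-\E G$ is uniformly $O_p(n^{-1/2})$.
The Jacobian $\mathbf J$ of $\E G$ at $\eta_0$ is injective by \eqref{eq-lower}.
Its blocks $\partial_\xi\E G_1$ and $\partial_\nu\E G_2$ are invertible by Lemma \ref{lem-ident} and \eqref{eq-Delta}.
The three minimizers are interior with probability tending to one, and their first order conditions give
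\[
\tilde\eta-\eta_0=-(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top G(\eta_0)+o_p(n^{-1/2}),\qquad G_1(\hat\xi,\tilde\nu,\tilde r)=0,\qquad G_2(\hat\xi,\hat\nu,\tilde r)=0 .
\]
Expanding the last two equations at $\eta_0$ shows that $\hat\theta-\theta_0$ is a fixed linear function of $G(\eta_0)$, up to $o_p(n^{-1/2})$.
Since $\E G(\eta_0)=0$, Lemma \ref{lem-mix}, the Cram\'er--Wold device, and the delta method complete the proof.
\endpf

\end{document}
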